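# Sharp Regret Certificates from Confidence Regions Chosen in Hindsight

Claude

*Autonomous unpublished manuscript*

## Abstract

A regret certificate bounds the welfare that a selected treatment allocation loses against the best feasible one. Standard certificates fix a confidence region for the estimation error before the trial, and so pay for comparisons that turn out to be irrelevant. We show that the region may be chosen after seeing the data, from among all regions with the required coverage, and we determine the price. For any error distribution, doubling a symmetric convex region and doubling the resulting bound certifies all allocations at once, with at most twice the failure probability. This trade-off is sharp. For Gaussian errors no enlargement is needed, and the sharp multiplier is $2+\sqrt2$. The best region in hindsight yields the flat-prior Bayesian credible bound, so this also settles the frequentist status of such bounds. A 99.9% credible bound on regret, multiplied by $2+\sqrt2$, is a 95% simultaneous certificate for every dimension, covariance and feasible set. With any smaller multiplier, worst-case simultaneous coverage is zero. The certificates are computed by solving perturbed allocation problems, and the Gaussian one is optimal up to absolute constants near every effect vector.

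## 1 Introduction

A planner with $k$ treatment slots and $m$ eligible people often uses one randomized trial both to choose whom to treat and to report how much welfare that choice might lose. Anonymous (2027) formalizes this report as a finite-sample regret certificate. That paper bounds all $m(m-1)$ one-person exchanges simultaneously and combines the bounds by maximum-weight matching.

The construction follows a general recipe (Berk et al., 2013; Andrews & Chen, 2025). One fixes a region that contains the estimation error with high probability and reports the largest regret compatible with it. The shape of the region matters. If two people compete for the last slot, the region should be narrow in their difference. If hundreds compete, it should control their average error. Which case applies becomes clear only after the trial, and a region chosen then need not contain the error.

This paper asks: *If the analyst picks, after seeing the data, whichever confidence region gives the smallest regret bound, how far can that bound fall below the true regret?*

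For the welfare of a selected allocation, such a choice reproduces the winner's curse, which grows without limit with the number of alternatives. Regret behaves differently. If there are enough close competitors for noise to have favored the selected allocation, fresh noise is likely to favor another one. Every region with the required coverage contains such noise, and the regret bound registers it. We turn this observation into inequalities that do not depend on the dimension.

We make three **contributions**. **(i)** For arbitrary errors, we prove validity simultaneously over all regions and allocations, with the exact trade-off between enlarging the region and multiplying the bound. **(ii)** For Gaussian errors, we determine the worst-case coverage of scaled and tempered credible bounds up to an additive constant in the normal quantile. This yields the sharp multiplier $2+\sqrt2$. **(iii)** We prove local optimality among all valid certificates in the Gaussian model. We also give a polynomial-time certificate for bounded-outcome trials that improves on the matching certificate by a factor of order $\log m$ in a stratified example.

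## 2 Related Work

**Certificates for allocations.** Andrews & Chen (2025) show that every certificate is matched by optimization against some confidence set, which leaves the choice of set open. Chernozhukov et al. (2025) select policies by simultaneous welfare bounds. Casacuberta & Hardt (2026) certify fixed-size allocations from uniformly accurate group estimates. Maiti et al. (2026) characterize nonadaptive linear selection by a Gaussian width, in the worst case over effects. Our bounds compete with every error region on every data set.

**Inference after selection.** Gutmann & Maymin (1987) and Hung & Fithian (2019) verify without a multiplicity correction that an observed winner is best, which certifies zero regret. Intervals for the winner's value use conditioning or randomization (Andrews et al., 2024; Bakshi et al., 2026), or adapt to the plausible competitors (Zrnic & Fithian, 2024a,b; arXiv:2612.38403). The adaptive methods are the closest to ours in aim. We cover regret at every tolerance and every selection rule, and we access the feasible set only through an optimizer.

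**Perturbation and posterior bounds.** Solving perturbed problems to measure optimism is an established idea (Ito et al., 2018; Gupta et al., 2024; Wainwright, 2025). Local Rademacher complexities bound excess risk through a fixed-point equation (Koltchinskii, 2006). Posterior regret is used in ranking and selection with Bayesian guarantees (Eckman & Henderson, 2022), although flat-prior inference can fail after selection (Dawid, 1994). We know of no earlier dimension-free frequentist calibration of it. Our proofs borrow the pairwise counting argument of the jackknife+ (Barber et al., 2021) and the balanced sign changes of Hartigan (1969).

## 3 Problem Setup

All probabilities are conditional on the cohort, the trial covariates and other pretrial information.

**Allocations and regret.** Let $\tau\in\mathbb R^m$ hold the cohort's treatment effects, and let $\mathcal Z\subset\mathbb R^m$ be a finite feasible set. Define

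$$R(x,z)=\max_{a\in\mathcal Z}(a-z)^\top x .$$

A *simultaneous certificate* with failure probability $\delta$ is an observable function $C$ such that, with probability at least $1-\delta$, $R(\tau,z)\le C(z)$ for all $z\in\mathcal Z$. It covers any allocation selected from the same data.

The main example is the exact-$k$ set $\{z\in\{0,1\}^m:\mathbf 1^\top z=k\}$. General $\mathcal Z$ also accommodates several treatments and several resource constraints. Interactions and known costs enter as extra coordinates.

**Assumption 1 (Error decomposition).** *The estimate is $\widehat\tau=\tau+\beta+\xi$, where the bias $\beta$ is nonrandom and $\xi$ is random. A known continuous function $\overline R$ satisfies $\overline R(x,z)\ge R(x-\beta,z)$ for all $x,z$. When $\beta=0$ we take $\overline R=R$.*

The law of $\xi$ is unrestricted. We use two special cases.

**Trial model.** This is the exact-$k$ model of Anonymous (2027). Units are independent, with outcomes $Y_i\in[0,1]$ and treatments $A_i$ randomized with known probabilities $e_i$. The score

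$$T_i=\Big\{\frac{A_i}{e_i}-\frac{1-A_i}{1-e_i}\Big\}\Big(Y_i-\frac12\Big)$$

lies in an interval of length $L_i=1/\min(e_i,1-e_i)$. Least squares on a prespecified feature map gives $\widehat\tau=WT$ for a fixed matrix $W$, and $\xi=W(T-\mathbb ET)$. The declared residual class supplies bounds $|\beta_j-\beta_i|\le b_{ji}$. Following that paper, take

$$\overline R(x,z)=\max_{\mathcal M}\sum_{(i,j)\in\mathcal M}(x_j-x_i+b_{ji}),\tag{1}$$

over partial matchings from treated members $i$ to untreated members $j$. Every alternative allocation arises from such a matching, so Assumption 1 holds.

**Gaussian model.** Here $\beta=0$ and $\xi\sim N(0,\Sigma)$, with $\Sigma$ known and possibly singular. We write $\Phi$ for the standard normal distribution function and $\overline\Phi=1-\Phi$.

**Error regions.** A Borel set $H$ is an *$\alpha$-region* if $\mathbb P(\xi\in H)\ge1-\alpha$. A prespecified $\alpha$-region gives the certificate $\sup_{h\in H}\overline R(\widehat\tau-h,z)$. The constructions of Anonymous (2027) start from ellipsoids and polytopes of this kind.

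Let $\xi'$ be an independent copy of $\xi$. Write $q_{1-\alpha}$ for the lower $(1-\alpha)$-quantile with the data held fixed.

**Proposition 1 (Best region in hindsight).** *For continuous $f$, the minimum of $\sup_H f$ over all $\alpha$-regions equals $q_{1-\alpha}\{f(\xi')\}$.*

Indeed, $\mathbb P\{f(\xi')\le\sup_Hf\}\ge1-\alpha$ for every $\alpha$-region, and the sublevel set of $f$ at the quantile attains the minimum.

## 4 Method

### 4.1 Certification with arbitrary errors

Fix $c>1$ and define

$$S_c(z,h)=\overline R(\widehat\tau-h,z)+\frac{R(\widehat\tau+ch,z)}{c-1}.\tag{2}$$

The first term bounds the regret of $z$ if the sampling error is $h$. The second measures how far competitors would overtake $z$ under a further error $ch$. The bias allowance enters only the first term.

The certificate is $\sup_{h\in H}S_c(z,h)$, where the $\alpha$-region $H$ may depend on the data and on $z$. If replicates $\xi_1,\dots,\xi_N$ of the error are available, one may instead report $\max_jS_c(z,\xi_j)$.

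In the trial model the error law is unknown, and we calibrate against a Gaussian vector. For $\alpha<1/2$, put $t=\overline\Phi^{-1}(\alpha)$ and $s_i=\sqrt{\pi/8}\,(1+t^{-2})L_i$, and set

$$C_{\rm trial}(z)=q_{1-\alpha}\{S_2(z,Z)\},\qquad Z\sim N\big(0,\,W\operatorname{diag}(s_i^2)W^\top\big).\tag{3}$$

Each draw costs one sort and one matching, or two sorts when all $b_{ji}=0$.

### 4.2 Certification with Gaussian errors

For $c\ge1$ and $t>0$, define

$$Q_{c,t}(z)=q_{\Phi(t)}\{R(\widehat\tau+c\xi',z)\}.$$

By Proposition 1 and symmetry, $Q_{1,t}(z)$ is the smallest bound that any $\overline\Phi(t)$-region gives on the observed data. It is also the credible bound for regret under the flat-prior posterior $N(\widehat\tau,\Sigma)$. Taking $c>1$ tempers that posterior. Our certificate is

$$C_{\rm G}(z)=(2+\sqrt2)\,Q_{1,t}(z),\qquad t=\overline\Phi^{-1}(\delta)+\sqrt2 .\tag{4}$$

## 5 Theoretical Analysis

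### 5.1 Validity after selecting the allocation and the region

**Theorem 2 (Arbitrary errors).** *Let Assumption 1 hold and fix $c>1$.*

*(a) With probability at least $1-2\alpha$, simultaneously for every $z\in\mathcal Z$ and every $\alpha$-region $H$,*

$$R(\tau,z)\le\sup_{h\in H}S_c(z,h).$$

*(b) Suppose the law of $(\xi,\xi_1,\dots,\xi_N)$ is invariant under a transitive group of permutations, as it is for independent copies. With probability at least $N/(N+1)$, the same bound holds for every $z$ with $H=\{\xi_1,\dots,\xi_N\}$.*

*(c) Both statements also hold for the welfare bound*

$$z^\top(\tau+\beta)\ge\inf_{h\in H}\Big\{z^\top(\widehat\tau-h)-\frac{R(\widehat\tau+ch,z)}{c-1}\Big\}.$$

When $\beta=0$ and $H$ is convex and symmetric about zero, part (a) gives

$$R(\tau,z)\le\frac c{c-1}\,\sup_{h\in cH}R(\widehat\tau-h,z).\tag{5}$$

At $c=2$ this is the doubling rule in the abstract. By part (b), 19 simulated errors and 38 optimizations give a 95% simultaneous certificate, however large $\mathcal Z$ is. In part (c), the selection correction vanishes when $z$ stays optimal under the perturbations. Appendix B.1 gives the proof.

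**Corollary 3 (Bounded-outcome trials).** *In the trial model, $C_{\rm trial}$ is a simultaneous certificate with failure probability at most $2\alpha$.*

The multiplier in (5) diverges as $c\downarrow1$. For Gaussian errors, the next theorem replaces $c$ in the multiplier by $\sqrt{1+c^2}$, so the region need not be enlarged at all.

Let $P_{\rm all}$ be the supremum, over all $m,\mathcal Z,\tau$ and $\Sigma$, of the probability that $R(\tau,z)>\lambda Q_{c,t}(z)$ for some $z$. Define $P_{\rm best}$ in the same way, with $z$ restricted to maximizers of $z^\top\widehat\tau$.

**Theorem 4 (Gaussian errors).** *Let $c\ge1$, $\lambda\ge1$ and $t>0$, and put*

$$\sigma=\sqrt{1+c^2},\qquad \kappa=c\,\min\Big\{1,\ \lambda-\frac1{\sigma-1}\Big\}.$$

*(a) If $\kappa<0$, then $P_{\rm best}=1$. If $\kappa\ge0$, then*

$$\overline\Phi(\kappa t)\le P_{\rm best}\le\overline\Phi(\kappa t-\sigma),\tag{6}$$

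*where the upper bound requires $\kappa t\ge\sigma+1$.*

*(b) If $\lambda<\sigma/(\sigma-1)$, then $P_{\rm all}=1$. Otherwise $\kappa=c$, and (6) holds for $P_{\rm all}$ under the same requirement.*

*All lower bounds already hold for exact-$k$ allocation with $k=1$.*

Appendices B.2 and B.3 give the proof. The theorem has three consequences.

First, $C_{\rm G}$ is a simultaneous certificate with failure probability at most $\delta$ whenever $\delta\le0.15$. For $\delta=0.05$, credibility 99.9% suffices. No smaller multiplier guarantees any simultaneous coverage, at any credibility level.

Second, the constant is needed even for the empirically best allocation. With $c=1$, multipliers below $1+\sqrt2$ have worst-case coverage zero, and this includes the plain credible bound. Multipliers between $1+\sqrt2$ and $2+\sqrt2$ retain only the fraction $\lambda-1-\sqrt2$ of the nominal normal quantile.

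Third, tempering can replace the multiplier for the empirically best allocation. With $\lambda=1$, worst-case coverage is zero for $c^2<3$, and $\kappa$ reaches one at $c^2\approx6.16$.

### 5.2 Certificate precision

On every data set, $C_{\rm G}$ is at most $2+\sqrt2$ times the bound from any $\overline\Phi(t)$-region. The analogous guarantee for arbitrary errors is (5), and it cannot be improved.

**Proposition 5 (Sharpness for arbitrary errors).** *Let $c\ge1$, $\alpha\in(0,1)$ and $\lambda(c-1)<c$. There is a problem with $k=1$ and bounded symmetric errors in which (5), with multiplier $\lambda$, fails with probability one for some $z$ and some symmetric convex $\alpha$-region.*

We next compare $C_{\rm G}$ with all valid procedures. The competitor has a fraction $s^{-2}$ of the sample. It may be designed for the given $\tau$, and it needs to cover only its own selection.

**Theorem 6 (Local optimality).** *In the Gaussian model, fix $\tau$, $\delta\le0.05$ and $s\ge16$. Suppose a procedure observes $N(\tau',s^2\Sigma)$ and returns $(\widetilde z,\widetilde C)$, with $\mathbb P\{R(\tau',\widetilde z)\le\widetilde C\}\ge1-\delta$ for every $\tau'$. Suppose also that $\mathbb P(\widetilde C\le\epsilon)\ge0.95$, both when $\tau'=\tau$ and when $\tau'\sim N(\tau,s^2\Sigma/8)$. Then, at $\tau$, the empirically best allocation $\widehat z$ satisfies*

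$$\mathbb P\{C_{\rm G}(\widehat z)\le656\,\epsilon/s\}\ge1-\delta .$$

Thus one certificate matches, up to absolute constants, any procedure that performs well throughout a sampling-error neighborhood of $\tau$. Appendix B.4 gives the proof.

## 6 Comparison with the Matching Certificate

Consider $m$ strata, each with one cohort member and $n/m$ trial units. Use stratum indicators as features, and take $e_i=1/2$, $b_{ji}=0$, $k=m/2$ and $\tau_j=j/m$. Let $C_{\rm match}$ be the full-allocation certificate of Anonymous (2027). Here it equals (1) at $x=\widehat\tau$, with each $b_{ji}$ replaced by the sampling radius

$$a=2\sqrt{(m/n)\log\{m(m-1)/\delta\}} .$$

**Proposition 7 (Stratified cohort).** *Fix $\delta=2\alpha$. Let $m\to\infty$ with $n\le m^2$ and $m\log m=o(n)$. Then*

$$\mathbb E\,C_{\rm trial}(\widehat z)=O(m^2/n),\qquad \mathbb E\,C_{\rm match}(\widehat z)=\Omega(m^2\log m/n).$$

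In this regime, an average loss of $\epsilon$ per member is certified with $O(m/\epsilon)$ participants. The matching certificate needs a further factor $\log m$, which also appears in the union bound of Casacuberta & Hardt (2026). Appendix B.5 gives the proof.

## 7 Conclusion

A regret certificate does not need a prespecified error region. The region can be optimized on the observed data at a price that is independent of the cohort size and the feasible set. For Gaussian errors, the optimized bound is the Bayesian credible bound, and the sharp multiplier is $2+\sqrt2$.

**Limitations and future work.** We do not know whether the shift $\sigma$ in (6) can be replaced by a constant factor in the probability. Theorems 4 and 6 require Gaussian errors, and Corollary 3 uses a larger variance to cover bounded outcomes. We report no numerical experiments, and with very few features a prespecified ellipsoid may still give a smaller bound. The feature map and the bias bounds remain prespecified.

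## A Implementation and Calibration

Below, $g$ and $g'$ are independent standard Gaussian vectors, and $|\cdot|$ is the Euclidean norm. We use two standard facts about a Borel set $K$ with $\mathbb P(g\in K)\ge\Phi(t)$.

- **Isoperimetry** (Borell, 1975; Sudakov & Tsirelson, 1978): $\mathbb P\{\operatorname{dist}(g,K)\le r\}\ge\Phi(t+r)$ for $r\ge0$.
- **Shift inequality:** $\mathbb P(g+h\in K)\ge\Phi(t-|h|)$. This is the Neyman–Pearson lemma, so it also holds for randomized events.

### A.1 Gaussian calibration of bounded scores

**Lemma 8.** *Let $t>0$, and let $X_i$ be independent, centered and supported in intervals of length $L_i$. Put $\eta_i=X_i/s_i$, with $s_i$ as in Section 4.1. If $K$ is closed and convex with $\mathbb P(g\in K)\ge\Phi(t)$, then $\mathbb P(\eta\in K)\ge\Phi(t)$.*

*Proof.* We first recall a standard convex comparison. Each $X_i$ is dominated in convex order by the centered law on the endpoints of its interval. Unless $X_i=0$, this is the law of $L_i(D-p)$ for some $p\in(0,1)$, where $D=\mathbf 1\{g_i>\overline\Phi^{-1}(p)\}$. With $I=\Phi'\circ\Phi^{-1}$,

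$$\mathbb E(g_i\mid D)=\frac{I(p)}{p(1-p)}\,(D-p).$$

The function $J(p)=I(p)-\sqrt{8/\pi}\,p(1-p)$ is nonnegative. To see this, note that it is symmetric about $1/2$, with $J(0)=J(1/2)=J'(1/2)=0$. Since $I''=-1/I$, it is first concave and then convex on $[0,1/2]$.

Jensen's inequality therefore shows that $X_i$ is dominated by $\sqrt{\pi/8}\,L_ig_i$. Replacing one coordinate at a time, $(1+t^{-2})\eta$ is dominated by $g$ in convex order.

The set $K$ contains the centered ball of radius $t$, since otherwise it lies in a halfspace of measure below $\Phi(t)$. Its gauge $f$ thus satisfies $f(x)\le1+\operatorname{dist}(x,K)/t$. If $\eta\notin K$, then $f((1+t^{-2})\eta)-1>t^{-2}$. Markov's inequality, the convex comparison and isoperimetry give

$$\mathbb P(\eta\notin K)\le t^2\,\mathbb E(f(g)-1)_+\le t\int_t^\infty\overline\Phi(r)\,dr\le\overline\Phi(t).$$

The last step uses $\overline\Phi(r)\le\Phi'(r)/r$. ∎

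*Proof of Corollary 3.* Fix the data and $z$. The set $H=\{h:S_2(z,h)\le C_{\rm trial}(z)\}$ is closed and convex, and it contains $Z$ with probability at least $1-\alpha$. Apply Lemma 8 to its preimage under $W\operatorname{diag}(s_i)$. This shows that $H$, regarded as a fixed set, is an $\alpha$-region. The event in Theorem 2(a) covers all such sets at once. ∎

### A.2 Simulation and replicates

For an allocation selected before simulating, the maximum of $N$ draws falls below the quantile in (3) with probability at most $(1-\alpha)^N$. Hence $N=\lceil\alpha^{-1}\log(1/\delta')\rceil$ draws suffice at an additional failure probability $\delta'$. Other order statistics give tighter bounds through the binomial distribution. The same applies to (4).

Theorem 2(b) can also be used when the error law is unknown. Suppose $\widehat\tau$ is the average of $N+1=2^r$ independent estimates $\widehat\tau^{(l)}$, indexed by $l\in\{0,1\}^r$, each symmetric about $\tau+\beta$. For nonzero $j\in\{0,1\}^r$, put

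$$\xi_j=2^{-r}\sum_l(-1)^{j\cdot l}\,\widehat\tau^{(l)},$$

and let $\xi_0=\xi$. The common center cancels from each $\xi_j$. Multiplying the $l$th error by $(-1)^{i\cdot l}$ preserves the joint law and sends $\xi_j$ to $\xi_{i\oplus j}$. This is a transitive action. Thus 32 such estimates give coverage at least $31/32$ in any dimension, without moment assumptions.

## B Theoretical Details and Proofs

Let $z^*$ maximize $z^\top\tau$. Write $\Delta_z=R(\tau,z)$ and $U(h)=R(\tau+h,z^*)$. Then $U$ is convex and nonnegative, $U(0)=0$, and

$$R(\tau+h,z)=U(h)-(z-z^*)^\top h+\Delta_z .\tag{7}$$

The sum $R(\widehat\tau+h,z)+R(\widehat\tau-h,z)$ is minimized at $z=\widehat z$. When $\beta=0$, comparison with $z^*$ therefore gives

$$R(\widehat\tau+h,\widehat z)\le U(\xi+h)+U(\xi-h).\tag{8}$$

In the Gaussian model, write $\xi=Ag$, $F(x)=U(Ax)$ and $u_z=A^\top(z-z^*)$. Then $F(x)=\max_z(u_z^\top x-\Delta_z)$.

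### B.1 Arbitrary errors

*Proof of Theorem 2.* Fix $a\in\mathbb R^m$ and define

$$\Psi(x,z,h)=(z-a)^\top(h-x)+\frac{R(\tau+\beta+x+ch,\,z)}{c-1}.$$

For all $x_1,x_2\in\mathbb R^m$ and $z_1,z_2\in\mathcal Z$, we claim that

$$\Psi(x_1,z_1,x_2)+\Psi(x_2,z_2,x_1)\ge0 .\tag{9}$$

The linear terms sum to $-(z_1-z_2)^\top(x_1-x_2)$. Use $z_2$ as the competitor in the first regret and $z_1$ in the second. The vector $\tau+\beta$ cancels, and the two regrets sum to at least

$$(z_2-z_1)^\top(x_1+cx_2)+(z_1-z_2)^\top(x_2+cx_1)=(c-1)(z_1-z_2)^\top(x_1-x_2).$$

This proves (9).

**Regions.** Let $E$ be the Borel set of $x$ for which some $z$ satisfies $\mathbb P\{\Psi(x,z,\xi')\ge0\}\le\alpha$. Let $z(x)$ be the first such allocation in a fixed ordering. If $\xi$ and $\xi'$ both lie in $E$, then (9) makes at least one of $\Psi(\xi,z(\xi),\xi')$ and $\Psi(\xi',z(\xi'),\xi)$ nonnegative. By symmetry and independence,

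$$\mathbb P(\xi\in E)^2\le2\,\mathbb P\{\xi\in E,\ \Psi(\xi,z(\xi),\xi')\ge0\}\le2\alpha\,\mathbb P(\xi\in E).$$

So $\mathbb P(\xi\in E)\le2\alpha$. When $\xi\notin E$, each set $\{h:\Psi(\xi,z,h)\ge0\}$ has probability above $\alpha$, and hence meets every $\alpha$-region.

**Replicates.** Put $\xi_0=\xi$. Say that index $i$ fails if some $z$ has $\Psi(\xi_i,z,\xi_j)<0$ for all $j\ne i$. By (9), at most one index fails. By transitivity, all indices fail with the same probability. Index $0$ therefore fails with probability at most $1/(N+1)$.

**The bounds.** In either case, with the stated probability, every $z$ and every admissible $H$ have some $h\in H$ with $\Psi(\xi,z,h)\ge0$. Substituting $\xi=\widehat\tau-\tau-\beta$ gives

$$(a-z)^\top(\tau+\beta)\le(a-z)^\top(\widehat\tau-h)+\frac{R(\widehat\tau+ch,z)}{c-1}.$$

Taking $a=0$ proves (c). For (a) and (b), take $a=z^*$, subtract $(a-z)^\top\beta$, and use $(a-z)^\top(\widehat\tau-h-\beta)\le\overline R(\widehat\tau-h,z)$. ∎

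*Proof of Proposition 5.* Take members $0,\dots,N$ with $N\ge2/\alpha$, $\tau_0=c$ and all other effects zero. Let $(J,J')$ be a uniform ordered pair of distinct indices in $\{1,\dots,N\}$. The error is $1$ at $J$, $-1$ at $J'$, and zero elsewhere.

Each set $H_j=\{h:\|h\|_\infty\le1,\ h_0=h_j=0\}$ has coverage $1-2/N$. Treating member $J$ has true regret $c$. For $h\in cH_J$, the vector $\widehat\tau-h$ has largest coordinate $c$ and $J$th coordinate $1$. The reported bound is $\lambda(c-1)<c$. ∎

### B.2 Upper bounds in Theorem 4

Assume $\kappa t\ge\sigma+1$. Let $E$ be the set of values of $g$ at which $\Delta_z>\lambda Q_{c,t}(z)$ for some eligible $z$. All allocations are eligible if $\kappa=c$, and only empirical maximizers are eligible otherwise.

We show that near $E$, adding fresh noise tends to give a smaller value of $F$ than rescaling the existing noise. These two operations are exchangeable, so $E$ must be small.

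**Step 1: consequences of failure.** Fix $g\in E$ and a failing eligible $z$. Put

$$\ell(x)=u_z^\top x-(1-1/\lambda)\Delta_z,\qquad K=\{x:F(x)<\ell(x)\}.$$

By (7), $K$ is the set on which $R(\tau+Ax,z)<\Delta_z/\lambda$. Therefore

$$\mathbb P_{g'}(g+cg'\in K)\ge\Phi(t).\tag{10}$$

Since $F\ge0$, we have $K\subseteq\{\ell>0\}$. Hence $u_z\ne0$ and $\ell(g)\ge ct|u_z|$. We claim that

$$u_z^\top g-\frac{\Delta_z}{\lambda(\sigma-1)}\ge\kappa t\,|u_z|.\tag{11}$$

If $\kappa=c$, then $1-1/\lambda\ge1/\{\lambda(\sigma-1)\}$, and (11) follows. Otherwise $z$ is an empirical maximizer, so $u_z^\top g-\Delta_z\ge0$. Average this inequality and $\ell(g)\ge ct|u_z|$ with weights $1-\kappa/c$ and $\kappa/c$. The coefficient of $-\Delta_z$ becomes $1-\kappa/(c\lambda)=1/\{\lambda(\sigma-1)\}$, which gives (11).

**Step 2: nearby points.** For any $y$, put $s=\kappa t-|y-g|$, which may be negative. By (10), the shift inequality and $\kappa\le c$,

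$$\mathbb P_{g'}(y+cg'\notin K)\le\overline\Phi(s/c).$$

By (11),

$$F(\sigma y)-\ell(y)\ge(\sigma-1)u_z^\top y-\Delta_z/\lambda\ge(\sigma-1)s|u_z|.$$

If $y+cg'\in K$ and $c\,u_z^\top g'\le(\sigma-1)s|u_z|$, it follows that

$$F(y+cg')<\ell(y)+c\,u_z^\top g'\le F(\sigma y).$$

Define the continuous decreasing function $\psi(s)=\overline\Phi(s/c)+\overline\Phi((\sigma-1)s/c)$. Apply a union bound and let $|y-g|$ approach $\operatorname{dist}(y,E)$. For every $y$ we obtain

$$\mathbb P_{g'}\{F(y+cg')\ge F(\sigma y)\}\le\psi\big(\kappa t-\operatorname{dist}(y,E)\big).\tag{12}$$

**Step 3: exchangeability.** Now let $y$ be standard Gaussian and independent of $g'$. The vectors $\sigma y$ and $y+cg'$ both have covariance $\sigma^2I$, and their cross-covariance is $\sigma I$. They are exchangeable, so the left side of (12) has mean at least $1/2$.

Put $x=\kappa t-\sigma\ge1$, and suppose $\mathbb P(g\in E)>\overline\Phi(x)$. By isoperimetry, $\operatorname{dist}(y,E)$ is stochastically dominated by $(x-G)_+$, where $G\sim N(0,1)$. Thus $\kappa t-\operatorname{dist}(y,E)$ stochastically dominates $\sigma+\min(G,1)$, and

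$$\tfrac12\le\mathbb E\,\psi(\sigma+G)+\overline\Phi(1)\,\psi(\sigma+1).\tag{13}$$

Use $\mathbb E\,\overline\Phi(b(\sigma+G))=\overline\Phi(b\sigma/\sqrt{1+b^2})$ and $\sigma\ge\sqrt2$ to get

$$\mathbb E\,\psi(\sigma+G)=\overline\Phi(1)+\overline\Phi\Big(\sqrt{\sigma(\sigma-1)/2}\Big)\le\overline\Phi(1)+\overline\Phi(0.54)<0.454 .$$

Also $\psi(\sigma+1)=\overline\Phi((\sigma+1)/c)+\overline\Phi(c)$. Both arguments are at least one, and their product exceeds $9/4$. So $\psi(\sigma+1)\le\overline\Phi(1)+\overline\Phi(3/2)<0.226$.

The right side of (13) is below $0.454+0.159\times0.226<0.49$, a contradiction. Hence $\mathbb P(g\in E)\le\overline\Phi(\kappa t-\sigma)$. ∎

### B.3 Lower bounds in Theorem 4

Fix $L,\Delta>0$. Take $k=1$ and members $0,\dots,N$, with $\tau_0=\xi_0=0$. For $j\ge1$ let

$$\tau_j=-\Delta,\qquad \xi_j=g_0+\varepsilon g_j,\qquad \varepsilon=L/\sqrt{2\log N}.$$

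Let $z_J$ treat the member $J\ge1$ with the largest $g_j$. Its true regret is $\Delta$. As $N\to\infty$, in probability,

$$\varepsilon g_J\to L,\qquad \varepsilon g'_J\to0,\qquad \varepsilon\max_{j\ge1}(g_j+cg'_j)\to\sigma L .$$

Comparing $J$ with the members $j\ge1$ and with member $0$ gives

$$R(\widehat\tau+c\xi',z_J)=\max\{(\sigma-1)L,\ \Delta-L-g_0-cg_0'\}+o_{\mathbb P}(1).$$

By Markov's inequality, the remainder is also negligible conditionally on the data, with probability tending to one. Since $\Phi$ is strictly increasing,

$$Q_{c,t}(z_J)\le\max\{(\sigma-1)L,\ \Delta-L-g_0+ct\}+o_{\mathbb P}(1).\tag{14}$$

**All allocations.** Suppose $\lambda(\sigma-1)<\sigma$, and take $\Delta=\sigma L$. The maximum in (14) equals $(\sigma-1)L+(ct-g_0)_+$. Letting $N\to\infty$ and then $L\to\infty$ gives $P_{\rm all}=1$.

**The empirical maximizer.** Take $b\ge ct$, $\Delta=\lambda b$ and $L<b/(\sigma-1)$. On the event $g_0>\Delta-L$, the maximum in (14) is below $b$, and $z_J$ is empirically best with probability tending to one. Let $N\to\infty$ and then $L\uparrow b/(\sigma-1)$. This gives

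$$P_{\rm best}\ge\overline\Phi\Big(b\Big\{\lambda-\frac1{\sigma-1}\Big\}\Big).$$

If $\kappa<0$, let $b\to\infty$. If $0\le\kappa<c$, take $b=ct$.

If $\kappa=c$, use only members $0$ and $1$, with $\xi_1=g_0$. When $g_0>\Delta+ct$, member $1$ is selected and $Q_{c,t}=0<\Delta$. Letting $\Delta\downarrow0$ gives $P_{\rm all}\ge P_{\rm best}\ge\overline\Phi(ct)$. ∎

### B.4 Local optimality

*Proof of Theorem 6.* Put $t=\overline\Phi^{-1}(\delta)>1.64$ and $K=\{x:F(x)\le6\epsilon\}$. At $\tau'=\tau+Ah$, the competitor's observation is a function of $y=h+sg$.

**The set $K$ has large measure.** Let $h\sim N(0,s^2I/8)$. Its posterior is symmetric about $y/9$. So $h'=2y/9-h$ has the same joint law with the competitor's output as $h$.

With probability at least $0.8$, both $R(\tau+Ah,\widetilde z)$ and $R(\tau+Ah',\widetilde z)$ are at most $\epsilon$. By (7) and convexity, their sum is at least

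$$F(h)+F(h')-2F(y/9)\ge F(h)-\tfrac23F(y/3).$$

The pair $(h,y/3)$ is exchangeable. Hence, with probability at least $0.6$,

$$F(h)\le2\epsilon+\tfrac23F(y/3)\quad\text{and}\quad F(y/3)\le2\epsilon+\tfrac23F(h).$$

Together these imply $F(h)\le6\epsilon$. So $\mathbb P(sg/\sqrt8\in K)\ge1/2$.

**The set $K$ contains a ball.** Fix $h$ with $|h|\le st/2$. Each event $\{\widetilde C<R(\tau\pm Ah,\widetilde z)\}$ has probability at most $\delta$ under the corresponding parameter. By the shift inequality, each has probability at most $\overline\Phi(t/2)<0.21$ under $\tau$. Some outcome therefore avoids both events and has $\widetilde C\le\epsilon$. By (7), the two regrets sum to at least $F(h)$, so $F(h)\le2\epsilon$.

**The size of the certificate.** By convexity, the $(3st/2)$-neighborhood of $K$ lies in $4K$. Isoperimetry gives $F(sg/(8\sqrt2))\le6\epsilon$, except with probability at most $\overline\Phi(3\sqrt2\,t)$. Since $s\ge16$, convexity then gives $F(\sqrt2g)\le96\epsilon/s$.

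Both $g+g'$ and $g-g'$ have the law of $\sqrt2g$. By (8) and Markov's inequality,

$$\mathbb P\{Q_{1,t+\sqrt2}(\widehat z)>192\epsilon/s\}\le\frac{2\,\overline\Phi(3\sqrt2\,t)}{\overline\Phi(t+\sqrt2)}\le\overline\Phi(t)=\delta .$$

The second inequality uses $t+\sqrt2\le2t$ and $\frac12e^{-x^2}\le\overline\Phi(x)\le\frac12e^{-x^2/2}$ for $x\ge1.6$. Finally, $192(2+\sqrt2)<656$. ∎

### B.5 The stratified cohort

*Proof of Proposition 7.* Put $s=\sqrt{m/n}$, so that $ms\to\infty$ and $a\to0$. The coordinates of $\xi$ and $Z$ are sub-Gaussian with scale $O(s)$. Every allocation treats $k$ members, so subtracting $\tau_k$ from all effects leaves regret unchanged. Consequently

$$U(h)\le\sum_j\big(|h_j|-|j-k|/m\big)_+ .$$

If the coordinates of $h$ are sub-Gaussian with scale $O(s)$, summing their tails gives $\mathbb EU(h)=O(s+ms^2)=O(ms^2)$.

By (8), $\mathbb E\,S_2(\widehat z,Z)=O(ms^2)$. The $(1-\alpha)$-quantile of a nonnegative variable is at most its mean divided by $\alpha$. This proves the upper bound.

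For the lower bound, let $h=\frac a2(\mathbf 1-2z^*)$. Since $|h_j-h_i|\le a$, we have $R(\widehat\tau\pm h,\widehat z)\le C_{\rm match}(\widehat z)$. The point $\tau\pm h/2$ is the midpoint of $\widehat\tau\pm h$ and $\tau-\xi$. Equation (7) and convexity give

$$U(h/2)\le R(\tau+h/2,\widehat z)+R(\tau-h/2,\widehat z)\le C_{\rm match}(\widehat z)+R(\tau-\xi,\widehat z).$$

By (8), the last term is at most $U(-\xi)+U(3\xi)$, whose mean is $O(ms^2)$. Exchanging members $k+r$ and $k+1-r$ shows that

$$U(h/2)\ge\sum_{r=1}^k\Big(\frac a2-\frac{2r-1}m\Big)_+=\Omega(ma^2)=\Omega(ms^2\log m).$$

Taking expectations completes the proof. ∎
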